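# HOW MUCH UNLABELED DATA CAN BREAK GEOMETRY-ADAPTED REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometry-adapted Gaussian random field regression learns the heat kernel of a $d$-dimensional manifold from $N$ mostly unlabeled points, using diffusion maps with bandwidth $\epsilon$. We determine how many additional unlabeled points, all lying exactly on the manifold, are needed to ruin it. The sharp order is $N\epsilon^{d/2-1}/\log(1/\epsilon)$ for $d\ge2$, and $N/\sqrt{\log(1/\epsilon)}$ for $d=1$. For the heat flow alone, it is $N/\log^{d/2}(1/\epsilon)$. The same argument removes all smoothness and upper bounds from the sampling density $q$. If $q$ is bounded below, the truncated heat kernel is recovered whenever $q^{\max(1,d/2)}\log^{d/2}(e+q)$ is integrable, and no weaker moment condition suffices. The logarithms come from a Poincaré inequality for the density-normalized graph and from an explicit configuration that attains it.

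***Index Terms***— regression, manifold learning, semi-supervised learning, heat kernel, data poisoning

## 1. INTRODUCTION

Consider predicting a function on an unknown manifold $\mathcal M\subset\mathbb R^n$ from a few labels and many unlabeled points. Zhang, Wang, Xiang and Nehorai [1] use a Gaussian random field with the heat kernel as covariance (HGRF). They estimate eigenvectors by diffusion maps [2] and normalize them by a Monte Carlo integral. Both steps divide by a kernel density estimate, in order to make the distribution of the points on $\mathcal M$ irrelevant. It is argued in [1] that more unlabeled data generally improve the prior, and that the assumptions on their density are mild. This raises a question: can unlabeled points that lie exactly on $\mathcal M$ do harm, and how many does it take?

Spectral convergence of density-normalized diffusion maps is known for smooth densities [3, 4], and on tori for densities of finite smoothness [5]. Heat kernel recovery is proved in [3]. These works obtain rates, but cover neither unbounded densities nor inserted points. Stability under small displacements of the points is studied for other graph Laplacians in [6, 7], and algorithms for poisoning semi-supervised learners appear in [8, 9]. The closest analysis is the homogenization of random conductance models, where the moment of order $\max(1,d/2)$ of the resistances is critical; see [10] and its references. We borrow from that theory the idea of a trap and the Hölder–Sobolev step in Section 4.

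We find the sharp number of added points and the sharp moment condition on the density. Both reflect one mechanism. Dividing by the density estimate removes weight from a neighborhood of a heavy cluster, and this neighborhood is logarithmically wider than the kernel. Two layers of clusters therefore form an almost impermeable wall. We prove that no configuration is more damaging, up to constant factors.

## 2. HEAT KERNEL

In this section, we recall the estimator, state our results, and treat the Monte Carlo integral.

### 2.1. Learning the Geometry with Added Points

Let $\mathcal M$ be smooth, compact, connected and without boundary. We write $dx$ for its Riemannian measure and $B(x,r)=\{y\in\mathcal M:|x-y|\le r\}$. Let $x_1,x_2,\dots$ be i.i.d. with a measurable density $q\ge q_0>0$. At stage $N$, arbitrary points $z_1,\dots,z_k\in\mathcal M$ are added, where $k=k_N$. They may depend on the sample.

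Fix bandwidths $\epsilon=\epsilon_N\to0$, put $h=\sqrt\epsilon$ and $\ell=\log(1/\epsilon)$, and assume
$$N(\epsilon/\ell)^{d/2}/\log N\to\infty.\tag{1}$$
Let $\mu=\mu_0+\nu$, where $\mu_0=N^{-1}\sum_{i\le N}\delta_{x_i}$ and $\nu=N^{-1}\sum_j\delta_{z_j}$. Define
$$K(x,y)=(2\pi\epsilon)^{-d/2}e^{-|x-y|^2/2\epsilon},\quad D=K\mu,\quad w=\mu/D,\quad \psi=Kw,\quad m=\psi w,$$
where $K\mu(x)=\int K(x,y)\mu(dy)$. The Monte Carlo integral of [1] is $\int f\,dw$, and the diffusion maps Laplacian is
$$Lu(x)=\frac1{\epsilon\psi(x)}\int K(x,y)(u(x)-u(y))\,w(dy).$$
It is self-adjoint in $L^2(m)$. With $\partial u(x,y)=(u(x)-u(y))/h$ and $\Gamma=\frac12K\,w\otimes w$, its energy is
$$\mathcal E(u,f)=\langle u,Lf\rangle_m=\int\partial u\,\partial f\,d\Gamma,\qquad \mathcal E(u)=\mathcal E(u,u).$$

Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of $L$. Take $m$-orthogonal eigenvectors $\tilde\varphi_j$, normalized as in [1] by $\|\tilde\varphi_j\|_{L^2(w)}=1$. Let $(\lambda_j,\varphi_j)$ be the orthonormal eigenpairs of $-\frac12\Delta$; the factor $\frac12$ matches the variance of $K$. For fixed $t>0$ and $J$, the recovered and the true truncated kernels are
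$$\hat p=\sum_{j\le J}e^{-\hat\lambda_jt}\tilde\varphi_j\otimes\tilde\varphi_j,\qquad p=\sum_{j\le J}e^{-\lambda_jt}\varphi_j\otimes\varphi_j.$$

**Definition 1.** The *flow is recovered* if $\|e^{-tL}f-e^{t\Delta/2}f\|_{L^2(w)}\to0$ for all continuous $f$ and all $t>0$. The *kernel is recovered* if $\hat\lambda_j\to\lambda_j$ for all $j$ and, whenever $\lambda_J<\lambda_{J+1}$,
$$\iint|\hat p-p|^2\,dw\,dw+\int|\hat p(x,x)-p(x,x)|\,w(dx)\to0.$$

Put $\gamma_*=\max(1,d/2)$. For $\gamma\in\{1,\gamma_*\}$, let
$$\Theta_\gamma(s)=s^\gamma\log^{d/2}(e+s),\qquad \kappa_\gamma=N\epsilon^{\frac d2(1-\frac1\gamma)}\ell^{-\frac d{2\gamma}}.$$
Thus $\kappa_1=N/\ell^{d/2}$, and $\kappa_{\gamma_*}=N\epsilon^{d/2-1}/\ell$ for $d\ge2$.

**Theorem 1.** *Almost surely, the following hold for every placement of the added points.*

*(a) If $\int\Theta_1(q)<\infty$ and $k=o(\kappa_1)$, the flow is recovered.*

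*(b) If $\int\Theta_{\gamma_*}(q)<\infty$ and $k=o(\kappa_{\gamma_*})$, the kernel is recovered.*

**Theorem 2.** *Let $q$ be bounded. In each case below, at most $k$ points can be added, without seeing the sample, so that the conclusion holds almost surely.*

*(a) If $k/\kappa_1\to\infty$, the flow is not recovered.*

*(b) If $k/\kappa_{\gamma_*}\to\infty$ and $J$ is given, then $\hat\lambda_J\to0$.*

**Theorem 3.** *Fix the bandwidths, take $k=0$, and let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing. In each case below, there is a density $q$, bounded away from zero and with $\int\Theta(q)<\infty$, for which the conclusion holds almost surely.*

*(a) If $\Theta=o(\Theta_1)$ at infinity, the flow is not recovered.*

*(b) If $\Theta=o(\Theta_{\gamma_*})$ at infinity, then $\liminf\hat\lambda_1=0$.*

**Remark 1.** In [1], $\epsilon$ is the mean nearest-neighbor distance, which has order $N^{-1/d}$. For deterministic bandwidths of that order, (1) holds and the threshold for the kernel is $N^{1/2+1/d}/\log N$ when $d\ge2$.

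Below, $N$ is large and $k=o(N)$. The constants $c,C,C_0$ depend neither on $N$ nor on the added points.

### 2.2. Monte Carlo Integral

For $y\in B(x,h)$ we have $D(y)\ge ch^{-d}\mu(B(x,h))$. Covering by balls of radius $h$ therefore gives, for every data set,
$$w(B(x,s))\le C_0s^d\quad(s\ge h),\qquad \int K(x,y)e^{|x-y|^2/4\epsilon}\,w(dy)\le C_0.\tag{2}$$
In particular, $m\le C_0w$.

We compare the sample with the manifold by a transport map, as in [11, 12]. By (1), we can choose $\rho=o(h/\sqrt\ell)$ with $N\rho^d/\log N\to\infty$. Partition $\mathcal M$ into cells of diameter at most $\rho$ and volume at least $c\rho^d$. By Chernoff's bound and Borel–Cantelli, almost surely all cell counts are uniformly $1+o(1)$ times their means. We work on this event from now on.

Split each cell into pieces of equal probability, one for each of its sample points, and map each piece to its point. This gives a map $T$ and a density $q_N$ with
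$$T_\#(q_N\,dx)=\mu_0,\qquad\sup|q_N/q-1|\to0,\qquad|Tx-x|\le\rho.\tag{3}$$
Write $\tau=T_\#(dx)$, so that $\mu\ge c\tau$. The bounds (2) also hold for $dx$ and $\tau$. For a function $u$ on the data, write $U=u\circ T$.

Treating $|x-y|\le Ch\sqrt\ell$ and its complement separately, we get, uniformly and for every fixed $a>0$,
$$K(Tx,y)=(1+o(1))K(x,y)+O(\epsilon^a).\tag{4}$$
Hence $D=(1+o(1))Kq+K\nu\ge q_0/2$ and $D\circ T=(1+o(1))D$.

**Proposition 1.** *Let $\Gamma_0=(T\times T)_\#(\frac12K\,dx\,dy)$. Then $w-\tau$, $m-\tau$ and $\Gamma-\Gamma_0$ tend to zero in total variation. In particular, $\int f\,dw\to\int f\,dx$ for continuous $f$.*

*Proof:* Since $K$ is an approximate identity, $D\to q$ in $L^1$. Thus $q_N/(D\circ T)\to1$ in measure, and also in $L^1$, because it is dominated by $Cq$. Its image under $T$ is $\mu_0/D$, and $\nu/D$ has mass $O(k/N)$. This proves the claim for $w$. As $Kw$ and $K\tau$ are bounded, $\Gamma-\frac12K\tau\otimes\tau\to0$, and (4) gives the claim for $\Gamma$. Taking marginals gives the claim for $m$. ∎

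**Remark 2.** The Monte Carlo integral thus needs no moment condition and tolerates any $o(N)$ added points. It remains correct in all the counterexamples below.

## 3. GRAPH GEOMETRY

In this section, we show that the normalized graph satisfies a Poincaré inequality on balls whose size is adapted to $D$.

### 3.1. An Adapted Covering

Fix a large constant $R_0$. The constants $c,C$ may depend on $R_0$, but $C_0$ does not. Define
$$R(x)=\max_{y\in\mathcal M}\Big\{\sqrt{\log(e^{R_0^2}+D(y))}-\frac{|x-y|}{100h}\Big\},\qquad r(x)=hR(x).\tag{5}$$
Then $R_0\le R\le C\sqrt\ell$, and $r$ is $\frac1{100}$-Lipschitz.

Choose a maximal disjoint family of balls $B(o_i,r_i/5)$ with $r_i=r(o_i)$, and put $B_i=B(o_i,r_i)$. The Lipschitz bound has the usual consequences. The balls $\frac12B_i$ cover $\mathcal M$. The balls $10B_i$ have bounded overlap, and intersecting ones have comparable radii. If $B_j$ meets $B_i$, then $B_j\subset4B_i$. Take a partition of unity $\chi_i$ supported in $B_i$, with Lipschitz constants at most $C/r_i$. Set
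$$H_i=\max_{10B_i}D,\qquad G(x)=\max\{H_i:x\in10B_i\}.$$
By (5), $\log H_i\le(1.1R(o_i))^2$.

If $x\in5B_i$ and $y\notin10B_i$, then (5) gives $\log D(y)\le(0.11|y-o_i|/h)^2\le0.05|x-y|^2/\epsilon$. Since $\mu=Dw$, (2) shows that such points $y$ contribute at most $C_0e^{-5R_0^2}$ to $D(x)$. For $R_0$ large, therefore,
$$\int_{10B_i}K(x,y)\,\mu(dy)\ge D(x)/2\qquad(x\in5B_i).\tag{6}$$
It follows that $\psi\ge D/(2H_i)$ on $5B_i$, and so $m\ge c\tau/H_i$ there. Summing over $i$ yields
$$\int U^2G^{-1}\,dx\le C\|u\|_{L^2(m)}^2.\tag{7}$$

**Proposition 2.** *If $\int\Theta_\gamma(q)<\infty$ and $k=o(\kappa_\gamma)$, the sequence $G^\gamma$ is uniformly integrable.*

*Proof:* Let $K'$ be the kernel of bandwidth $2\epsilon$, and let $D'=K'\mu\le2K'q+K'\nu$. The function $\Theta_\gamma$ is convex and doubling. By Jensen's inequality, $\Theta_\gamma(K'q)\le CK'\Theta_\gamma(q)$, and the right side converges in $L^1$. Also $K'\nu\le h^{-d}k/N$, so
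$$\int\Theta_\gamma(K'\nu)\,dx\le C\ell^{d/2}h^{-d(\gamma-1)}(k/N)^\gamma=C(k/\kappa_\gamma)^\gamma\to0.$$
Hence $\Theta_\gamma(D')$ is uniformly integrable.

For each $i$, consider a maximizer in (5) for $x=o_i$ and a maximizer of $D$ on $10B_i$. Let $y_i$ be the one with the larger value of $D$. In either case,
$$D(y_i)\ge H_i,\qquad10B_i\subset B\big(y_i,Ch\sqrt{\log(e+D(y_i))}\big).$$
Partition $\mathcal M$ into cells $Q$ of diameter at most $h$ and volume at least $ch^d$, and let $D_Q=\sup_QD$. Then $D_Q\le CD'$ throughout $Q$. Consequently,
$$\int_{G>\Lambda}G^\gamma\,dx\le C\sum_{D_Q>\Lambda}h^d\Theta_\gamma(D_Q)\le C\int_{CD'>\Lambda}\Theta_\gamma(D')\,dx.\qquad∎$$

### 3.2. Poincaré Inequality

We use the Brascamp–Lieb inequality [13, Theorem 4.1]. For a probability density on $\mathbb R^d$ proportional to $e^{-\Psi}$, with $\Psi\in C^2$ and $\nabla^2\Psi$ positive definite, it states that
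$$\operatorname{Var}f\le\mathbb E\big[\nabla f^{\mathsf T}(\nabla^2\Psi)^{-1}\nabla f\big]$$
for $C^1$ functions $f$ of finite variance. It also holds for the density restricted to a ball: add $s\operatorname{dist}(\cdot,\text{ball})^3$ to $\Psi$ and let $s\to\infty$.

**Proposition 3.** *Let $\mathcal E_i=\int_{10B_i\times10B_i}(\partial u)^2d\Gamma$. For every $u$ and $i$, there is a number $u_i$ such that*
$$\int_{4B_i}(U-u_i)^2dx+\int_{B_i}(u-u_i)^2dw\le Cr_i^2H_i\,\mathcal E_i.\tag{8}$$

*Proof:* Write $R=R(o_i)$. Let $y'$ denote the orthogonal projection of $y-o_i$ onto $T_{o_i}\mathcal M=\mathbb R^d$, and let $\mathbb B$ be the ball of radius $4r_i$ about the origin. Each $\xi\in\mathbb B$ equals $x'$ for a point $x$ with $x,Tx\in5B_i$. For $y\in10B_i$,
$$|\xi-y'|^2=|Tx-y|^2+O(r_i^4+\rho r_i)=|Tx-y|^2+o(\epsilon).$$
Define probability measures and their means by
$$P_\xi(dy)=\frac{e^{-|\xi-y'|^2/2\epsilon}}{h^dZ(\xi)}\,1_{10B_i}(y)\,\mu(dy),\qquad\bar u(\xi)=\int u\,dP_\xi.$$
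By (6), the normalizing factor satisfies $Z(\xi)\asymp D(Tx)$. Hence $|\log Z|\le CR^2$ on $\mathbb B$. In $\mathcal E_i$, use $\mu\ge c\tau$ in the first variable and $D\le H_i$ in the second. This gives
$$\int_{\mathbb B}\big[(U(x)-\bar u(\xi))^2+\operatorname{Var}_{P_\xi}u\big]\,d\xi\le C\epsilon H_i\mathcal E_i.\tag{9}$$

Put $\Phi=\log Z+|\xi|^2/\epsilon$. Differentiation gives
$$\nabla^2\Phi=\epsilon^{-2}\operatorname{Cov}_{P_\xi}(y')+\epsilon^{-1}I,\qquad\nabla\bar u=\epsilon^{-1}\operatorname{Cov}_{P_\xi}(u,y').$$
By Cauchy–Schwarz, as in the Cramér–Rao bound,
$$\nabla\bar u^{\mathsf T}(\nabla^2\Phi)^{-1}\nabla\bar u\le\operatorname{Var}_{P_\xi}u.$$
Apply the Brascamp–Lieb inequality on $\mathbb B$ with $\Psi=\Phi/R^2$. Since $|\Psi|\le C$ there, we obtain a number $u_i$ with
$$\int_{\mathbb B}(\bar u-u_i)^2d\xi\le CR^2\int_{\mathbb B}\operatorname{Var}_{P_\xi}u\,d\xi.$$
Together with (9), this bounds the first term of (8).

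For $y\in B_i$, we have
$$(u(y)-u_i)^2\le Ch^{-d}\int_{B(y,h)}\big[(u(y)-U(x))^2+(U(x)-u_i)^2\big]dx.$$
Integrate against $w(dy)$. The first part contributes at most $C\epsilon H_i\mathcal E_i$, because $w\ge c\tau/H_i$ on $10B_i$. By (2), the second contributes at most $C\int_{2B_i}(U-u_i)^2dx$. ∎

Set $u^*=\sum_i\chi_iu_i$. If $B_j$ meets $B_i$, applying (8) to both balls and integrating over $B_j$ gives $r_i^{d-2}(u_i-u_j)^2\le C(H_i\mathcal E_i+H_j\mathcal E_j)$. Hence
$$\int_{B_i}\big[|\nabla u^*|^2+r_i^{-2}(U-u^*)^2\big]dx\le C\sum_{j:\,B_j\cap B_i\ne\emptyset}H_j\mathcal E_j.\tag{10}$$
For these $j$ we have $G\ge H_j$ on $B_i$, so
$$\int|\nabla u^*|^2G^{-1}dx\le C\mathcal E(u).\tag{11}$$

## 4. HGRF FOR REGRESSION

We now identify the limit of $L$, prove Theorem 1, and deduce the consistency of the prediction.

**Proposition 4.** *Suppose that $G$ is uniformly integrable and $f$ is smooth. Then, uniformly over $u$ with $\mathcal E(u)+\|u\|^2_{L^2(m)}\le1$,*
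$$\mathcal E(u,f)+\tfrac12\langle u,\Delta f\rangle_m\to0.$$

*Proof:* Constants here may depend on $f$. Let $\bar K=K1_{|x-y|\le R_0h}$. Taylor expansion in normal coordinates gives, uniformly in $x$,
$$\bar Lf(x):=\frac1\epsilon\int\bar K(x,y)(f(x)-f(y))\,dy\to-\frac{a(R_0)}2\Delta f(x),$$
where the truncated Gaussian second moment $a(R_0)$ tends to $1$ as $R_0\to\infty$.

By (7) and Cauchy–Schwarz, the functions $U$ are uniformly integrable. Proposition 1 then gives $\int|u|\,d(\tau-m)_+\to0$. Cauchy–Schwarz in $L^2(m)$ gives the same for $(m-\tau)_+$. Therefore
$$I:=\int U\,\bar Lf\,dx=-\tfrac12a(R_0)\langle u,\Delta f\rangle_m+o(1).\tag{12}$$

Write $I=\sum_iI_i$, where
$$I_i=\frac14\iint\bar K\,\partial U\,\partial f\,(\chi_i(x)+\chi_i(y))\,dx\,dy.$$
By symmetry, $I_i=\int(U-u_i)F_i\,dx$ with
$$F_i(x)=\frac1{2\epsilon}\int\bar K(x,y)(f(x)-f(y))(\chi_i(x)+\chi_i(y))\,dy.$$
This function is supported in $2B_i$ and equals $\chi_i\bar Lf+O(1/r_i)$. So (8) gives $|I_i|\le C(r_i^dH_i\mathcal E_i)^{1/2}$, and
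$$\sum_{H_i>\Lambda}|I_i|\le C\Big(\int_{G>\Lambda}G\,dx\Big)^{1/2}.\tag{13}$$

For the remaining balls, put $\chi=\sum_{H_i\le\Lambda}\chi_i$ and
$$\Gamma'=(T\times T)_\#\big[\tfrac14\bar K(x,y)(\chi(x)+\chi(y))\,dx\,dy\big]\le\Gamma_0.$$
On the support of $\Gamma'$, both points have $D\le\Lambda$, and $|\partial f|\le C$. Thus $\Gamma'=g\Gamma$ with $0\le g\le C\Lambda^2$. Replacing $f$ by $f\circ T$ changes $\partial f$ by $O(\rho/h)$, so for fixed $\Lambda$,
$$\sum_{H_i\le\Lambda}I_i=\int\partial u\,\partial f\,g\,d\Gamma+o(1).$$
By Proposition 1, $\int(g-1)_+d\Gamma\to0$ and
$$\int(1-g)_+d\Gamma\le\eta+o(1),\qquad\eta:=C_0\big(e^{-R_0^2/4}+\operatorname{vol}\{G>\Lambda\}\big).$$
By (2), $\int(\partial f)^4d\Gamma\le C_0$. Two applications of Cauchy–Schwarz now yield
$$\Big|\mathcal E(u,f)-\sum_{H_i\le\Lambda}I_i\Big|\le C_0\eta^{1/4}+o(1).\tag{14}$$
Combine (12)–(14), and let first $N$, then $\Lambda$, and finally $R_0$ tend to infinity. ∎

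*Proof of Theorem 1(a):* Propositions 2 and 4, with $f=\varphi_j$, give
$$\|(1+L)^{-1/2}(L-\lambda_j)\varphi_j\|_{L^2(m)}\to0.$$
For $s\ge0$ we have $|e^{-ts}-e^{-t\lambda_j}|\le C_{t,j}|s-\lambda_j|(1+s)^{-1/2}$. Hence $e^{-tL}\varphi_j-e^{-t\lambda_j}\varphi_j\to0$ in $L^2(m)$. Both semigroups contract the supremum norm, and the span of the $\varphi_j$ is dense in $C(\mathcal M)$. The convergence therefore extends to continuous $f$. By Proposition 1, it holds in $L^2(w)$ too. ∎

*Proof of Theorem 1(b):* We first prove compactness. Take any sequence $u$ with bounded energy and bounded $L^2(m)$ norm. By Proposition 2,
$$\max_ir_i^dH_i^{\gamma_*}\le C\max_i\int_{B_i}G^{\gamma_*}dx\to0.$$
As $d/\gamma_*\le2$, this gives $\max_ir_i^2H_i\to0$. By (10), $U-u^*\to0$ in $L^2(dx)$.

Let $s=2\gamma_*/(\gamma_*+1)\ge1$. By (11) and Hölder's inequality, every measurable set $Q$ satisfies
$$\int_Q|\nabla u^*|^s\le C\Big(\int_QG^{\gamma_*}\Big)^{1-s/2}.$$
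So $|\nabla u^*|^s$ is uniformly integrable. By (7), $u^*$ is bounded in $L^1$, and by Rellich's theorem it is precompact there. The Sobolev inequality $\|v\|_2\le C(\|\nabla v\|_s+\|v\|_1)$ bounds $u^*$ in $L^2$. Applied to $v=(|u^*|-\Lambda)_+$, it also shows that $\|v\|_2\to0$ uniformly as $\Lambda\to\infty$. Thus $u^*$, and hence $U$, is precompact in $L^2(dx)$.

For continuous $f$, compare $u$ and $f$ on $B_i$ with $u_i$ and $f(o_i)$. By (8) and $w(B_i)\le Cr_i^d$,
$$\|u-f\|_{L^2(w)}\le C\|U-f\|_{L^2(dx)}+o(1).\tag{15}$$
Recall that $m\le C_0w$ and that both measures converge weakly to $dx$. So, for such sequences, convergence in $L^2(dx)$ implies convergence of the inner products in $L^2(m)$ and $L^2(w)$.

Proposition 4 and the min–max principle give $\limsup\hat\lambda_j\le\lambda_j$. We may therefore apply the above to the $m$-normalized eigenvectors. Every subsequence has a further subsequence along which their eigenvalues converge and they converge to orthonormal functions $v_j$. Proposition 4 shows that $-\frac12\Delta v_j=(\lim\hat\lambda_j)v_j$ weakly, so $v_j$ is smooth. Orthonormality forces $\lim\hat\lambda_j\ge\lambda_j$.

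By (15), the $L^2(w)$ norms of these eigenvectors tend to $1$, and $\|\tilde\varphi_j-v_j\|_{L^2(w)}\to0$. If $\lambda_J<\lambda_{J+1}$, then $\sum_{j\le J}e^{-\lambda_jt}v_j\otimes v_j=p$ for every such subsequence. The kernel is therefore recovered. ∎

Given labels $\boldsymbol y$ at points $X$ and a fixed $\sigma>0$, the prediction of [1] is
$$\hat y(x)=\hat p(x,X)\big(\hat p(X,X)+\sigma^2I\big)^{-1}\boldsymbol y.$$

**Corollary 1.** *Assume the hypotheses of Theorem 1(b), and let $\lambda_J<\lambda_{J+1}$. After the points are added, draw a test point $x$ and a fixed number of labeled points independently from $\mu_0$. If the labels are bounded in probability, then $\hat y(x)$ differs from the prediction made with $p$ by $o(1)$ in probability.*

*Proof:* By (3) and Proposition 1, sets of vanishing $w$-measure have vanishing $\mu_0$-measure, and likewise for the product measures. Every relevant entry of $\hat p-p$ therefore tends to zero in probability. The prediction is continuous in these entries, and $p$ is bounded. ∎

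## 5. COUNTEREXAMPLES

In this section, we build a cage that the random walk rarely leaves. We realize it first with added points and then with a fixed density.

### 5.1. A Cage with Two Layers

Let $A=d+2$, and let $\delta$ and $b_0$ be small constants. Given a height $H\in[h^{-1/2},h^{-3}]$, we now write $r=h\sqrt{2\log H}\asymp h\sqrt\ell$, so that
$$K(x,y)=(2\pi\epsilon)^{-d/2}H^{-|x-y|^2/r^2}.$$
Choose a center $o$ and a radius $b\in[10Ar,b_0]$. Put $\alpha(x)=(\operatorname{dist}(x,o)-b)/r$, using geodesic distance. The *guards* are maximal $\delta r$-separated subsets of the two spheres $\{\alpha=\pm0.6\}$. There are at most $C(b/r)^{d-1}$ of them.

**Proposition 5.** *Suppose that $\mu(B(z,2h))\asymp Hh^d$ for every guard $z$, and that $\mu\le C\tau$ on the rest of $W=\{|\alpha|\le2A\}$. Then there is a set $S$ with $\{\alpha<-1\}\subset S\subset\{\alpha\le1\}$ and*
$$\mathcal E(1_S)\le Cb^{d-1}/(Hr).$$

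*Proof:* Let $\nu_\pm$ be the restrictions of $\mu$ to the balls around the outer and inner guards, and let $D_\pm=K\nu_\pm$. On $\{|\alpha|\le4A\}$,
$$\frac{\log D_\pm}{\log H}=1-(\alpha\mp0.6)^2+O(\delta).\tag{16}$$
Indeed, the distance to the support of $\nu_\pm$ is $(|\alpha\mp0.6|+O(\delta))r$, and a ball of radius $jr$, $j\ge1$, contains $O((j/\delta)^d)$ guards.

Let $S=\{\alpha<-1\}\cup\{|\alpha|\le1,\ D_-\ge D_+\}$. By (16), $\alpha\le O(\delta)$ on $S$ and $\alpha\ge-O(\delta)$ off $S$. Moreover, $S$ coincides with $\{D_-\ge D_+\}$ in $W$. With $V=b^{d-1}r$, we must show that
$$\iint_{S\times S^c}K\,dw\,dw\le\frac{CV\epsilon}{Hr^2}.\tag{17}$$
Pairs with $|x-y|>Ar$ contribute at most $Ch^{-d}H^{-A^2}\le Ch^{d+1}/H$, which is small enough. All other pairs lie in $W$. Call $\mu'=\mu|_W-\nu_+-\nu_-$ the background. Both $w$ and $\mu'$ give mass $O(V)$ to $W$, and mass $O(r^d)$ to balls of radius $Ar$.

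*Two guard points.* Their distance exceeds $1.1r$, so these pairs contribute at most $CV(r/h)^dH^{-1.2}$.

*Two background points.* Put $s=-\alpha(x)$ and $s'=\alpha(y)$. By (16), $K(x,y)/(D(x)D(y))\le h^{-d}H^{-E}$, where
$$\begin{aligned}E&=(s+s')^2+2-(s-0.6)^2-(s'-0.6)^2-O(\delta)\\&=1.28+2ss'+1.2(s+s')-O(\delta)\ge1.2\end{aligned}$$
for small $\delta$. These pairs also contribute at most $CV(r/h)^dH^{-1.2}$. Since $(r/h)^2=2\log H$, both contributions are negligible in (17).

*One point of each kind.* Let $\theta=D_-/(D_-+D_+)$. We have $D\ge cH$ on the supports of $\nu_\pm$. By (4) and (16), $D_\pm\circ T\asymp D_\pm$ on $\{|\alpha|\le3A\}$. These pairs therefore contribute at most
$$\frac CH\int\min(\theta,1-\theta)\,d\mu'\le\frac CH\int_{|\alpha|\le3A}\theta(1-\theta)\,dx.\tag{18}$$

To bound this integral, let $F=D_-+D_+$, and let $Y$ have law $K(x,\cdot)(\nu_-+\nu_+)/F(x)$. Let $\Pi_x$ be the projection onto $T_x\mathcal M$. For $b_0$ small and $|\alpha(x)|\le4A$, the projections of the two layers are at least $r/2$ apart. Hence
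$$\Delta\log F=\frac{\operatorname{tr}\operatorname{Cov}(\Pi_xY)}{\epsilon^2}-\frac{\mathbb E\,\Delta_x|x-Y|^2}{2\epsilon}\ge\frac{r^2\theta(1-\theta)}{4\epsilon^2}-\frac C\epsilon.$$
Integrate against a cutoff $\zeta\in[0,1]$ that equals $1$ on $\{|\alpha|\le3A\}$, is supported in $\{|\alpha|\le4A\}$, and satisfies $|\Delta\zeta|\le C/r^2$. On its support, $|\log F|\le Cr^2/\epsilon$ by (16). So
$$\int\zeta\,\Delta\log F=\int\Delta\zeta\,\log F\le CV/\epsilon.$$
The last integral in (18) is thus at most $CV\epsilon/r^2$, which proves (17). ∎

Let $\beta\to\infty$ with $\beta\le\ell^{1/4}$. We use two sizes of cage, and both satisfy $\mathcal E(1_S)\le Cb^d/\beta$.

| Cage | Radius $b$ | Height $H$ | Total guard mass |
|---|---|---|---|
| large | of order $1$ | $\beta/(h\sqrt\ell)$ | $O(\beta/\ell^{d/2})$ |
| small | $10Ar$ | $\beta/(\epsilon\ell)$ | $O(\beta\epsilon^{d/2-1}/\ell)$ |

### 5.2. Added Points

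*Proof of Theorem 2:* Add $\lceil NHh^d\rceil$ points within distance $h$ of each guard. The hypotheses of Proposition 5 follow from (3) and the boundedness of $q$. The number of points used is $o(N)$. In each case below it is at most $k$, provided $\beta$ grows slowly enough.

(a) Use one large cage, and let $O$ be the geodesic ball of radius $b$ about $o$. For continuous $f$,
$$\|e^{-tL}f-f\|_{L^2(m)}\le2\|f-1_S\|_{L^2(m)}+\sqrt{t\,\mathcal E(1_S)}.$$
If the flow were recovered, Proposition 1 would give $\|e^{t\Delta/2}f-f\|_2\le2\|f-1_O\|_2$. Letting $f\to1_O$ in $L^2$ would yield $e^{t\Delta/2}1_O=1_O$, which is false.

(b) Use $J+1$ cages with fixed centers at mutual distances at least $10b$. Take them large if $d\le2$ and small if $d\ge3$. Within distance $b/2$ of a center we have $D\le C$, since $K\le1$ at distances beyond $Ar$. It follows that $m(S)\ge cb^d$ for each cage. The sets $S$ are disjoint, so the Rayleigh quotient is $O(1/\beta)$ on the span of their indicators. Hence $\hat\lambda_J\to0$. ∎

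The loss of the spectrum makes the prediction collapse to a constant.

**Corollary 2.** *In Theorem 2(b), the points can be added inside any prescribed small geodesic ball $O$ so that, whatever the labeled points and their labels,*
$$\min_{a\in\mathbb R}\frac1N\sum_{x_i\notin O}(\hat y(x_i)-a)^2=o(1)\,|\boldsymbol y|^2.$$

*Proof:* Put the cages in $\frac14O$. Then $H_i\le C$ for all balls near $\mathcal M\setminus\frac12O$. For $j\le J$ we have $\mathcal E(\tilde\varphi_j)\le C_0\hat\lambda_j\to0$. By (10) and the Poincaré inequality on the connected domain $\mathcal M\setminus\frac12O$, the function $\tilde\varphi_j\circ T$ is within $o(1)$ of a constant in $L^2$ there.

Finally, $\hat y$ is a ridge regression on the features $e^{-\hat\lambda_jt/2}\tilde\varphi_j$. Its coefficient vector therefore has norm at most $|\boldsymbol y|/(2\sigma)$. Now use (3). ∎

### 5.3. Unbounded Densities

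*Proof of Theorem 3:* Let $\gamma=1$ in case (a) and $\gamma=\gamma_*$ in case (b). Fix a point $o_*$ and a small $b_*>0$. For sample sizes $N_j$ to be chosen, build a cage at bandwidth $\epsilon_{N_j}$ with $\beta=j$. Denote its parameters by $h_j$, $r_j$ and $H_j$.

If $\gamma=1$, use large cages centered at $o_*$, with radii $t_j=b_*(1+2^{-j})$. Otherwise, use small cages whose centers are at distance $t_j=b_*2^{-j}$ from $o_*$. Take $N_j$ so large that $100Ar_j\le b_*2^{-j}$. The annuli $\{|\operatorname{dist}(\cdot,o_*)-t_j|\le20Ar_j\}$ are then disjoint.

Let $\Omega_j$ be the union of the balls of radius $h_j$ about the guards of cage $j$. The table gives
$$\operatorname{vol}(\Omega_j)\,\Theta_\gamma(H_j)\le Cj^\gamma.$$
Put $C_1=2/\operatorname{vol}(\mathcal M)$. Since $s+\Theta(C_1s)=o(\Theta_\gamma(s))$, we can enlarge $N_j$ until
$$\operatorname{vol}(\Omega_j)\big(H_j+\Theta(C_1H_j)\big)\le2^{-j}.$$
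Let $q$ be the probability density proportional to $1+\sum_jH_j1_{\Omega_j}$. It is bounded below, and $\int\Theta(q)<\infty$. By (3), Proposition 5 almost surely applies to cage $j$ at $N=N_j$, for all large $j$.

For large cages, the proof of Theorem 2(a), with the limiting radius $b_*$, shows that the flow is not recovered. This proves (a).

For either size, $m(S^c)\ge c$ by Proposition 1. Also $m(S)\ge cb^d$: this follows from Proposition 1 for large cages, and as in Theorem 2(b) for small ones. At $N=N_j$, therefore,
$$\hat\lambda_1\le\frac{m(\mathcal M)\,\mathcal E(1_S)}{m(S)\,m(S^c)}\le\frac Cj.$$
This proves (b). ∎

## 6. CONCLUSION

We have found the sharp order of the number of points on the manifold that break heat kernel recovery, and the sharp moment condition on a sampling density that is bounded below. A vanishing fraction of unlabeled data can make the HGRF prediction almost constant while the Monte Carlo integral stays correct. For $d\ge3$, the truncated eigenvector expansion is more fragile than the heat flow by a power of the bandwidth. Our results concern deterministic bandwidths and a fixed number of eigenvectors. Convergence rates, and guarantees against an adversary who knows which points will be labeled, remain open.
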